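# Sinkhorn with Memory under Channel Mismatch: The Threshold between Global Convergence and Cycling for Fully Actuated Diffusions on the Torus

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sinkhorn with memory was recently proposed for the control-affine Schrödinger bridge problem with mismatched input and noise channels, together with a local stability guarantee. We determine when a global guarantee is possible, for smooth nondegenerate problems on the torus with full-rank input and positive endpoint densities. Let $a$ and $b$ be the extreme eigenvalues of $\lambda\Sigma^{-1}gg^\top$, where $g$ is the input coefficient, $\Sigma$ the diffusion tensor, and $\lambda$ the Hopf-Cole parameter. If $1<b<2$ and $b\le 2a$, the terminal density converges geometrically in Rényi divergence from every regular initial guess. It also converges if $b\le1$. Conversely, for every pair of constant channels in dimension at least two with $b>\max\{1,\min\{2a,2\}\}$, we construct a feasible problem on which the algorithm cycles. The admissible range of $\lambda$ thus drops by half as soon as the mismatch ratio $b/a$ exceeds two. For constant channels, only the endpoint $b=2\le 2a$ is left undecided.

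## I. Introduction

This work asks how far the guarantee for the algorithm of Bondar, Eldesoukey, Chen and Halder [1] can be strengthened. Their algorithm addresses the control-affine Schrödinger bridge problem (CASBP)

$$
\begin{aligned}
&\inf_u\ \mathbb E\int_0^T\Big(q(t,X_t)+\tfrac12|u_t|^2\Big)dt\\
&\text{subject to}\quad dX=(f+gu)\,dt+\sigma\,dw,\quad X_0\sim\rho_0,\quad X_T\sim\rho_1 .
\end{aligned}\tag{1}
$$

Each epoch solves a nonlinear backward PDE, stores the solution, and uses it in a linear forward PDE. Both PDEs come from a Hopf-Cole transform with a parameter $\lambda>0$. We write $\Sigma:=\sigma\sigma^\top$ and $G:=\lambda gg^\top$.

The analysis in [1] is set on a compact domain. We take the torus $\mathbb T^n=\mathbb R^n/\mathbb Z^n$ and assume the following throughout.

**A1 (Smooth data).** The functions $f,g,\sigma$ and $q\ge0$ are smooth in $(t,x)$. The probability density functions (PDFs) $\rho_0,\rho_1$ are smooth and positive.

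**A2 (Nondegenerate channels).** Everywhere, $\Sigma\succ0$ and $a\Sigma\preceq G\preceq b\Sigma$, with constants $0<a\le b$.

*Channel mismatch.* We call the eigenvalues of $\Sigma^{-1}G$ the gains. For the best constants in A2, the mismatch ratio $b/a$ does not depend on $\lambda$. It equals one exactly when the channels match. The standard Sinkhorn recursion is the case $a=b=1$.

*Related works.* The standard recursion contracts Hilbert's projective metric [2]. It can also be written as a log-ratio update and analyzed through relative entropy [3], [4]. Mismatched channels were studied for linear Gaussian systems in [5], and [6] showed that they leave the Hopf-Cole-transformed PDEs nonlinear.

The closest result is [1, Theorem 4]. It assumes a fixed point, uniform bounds near that point, and a sign condition that holds when $G\succeq\Sigma$. It concludes that nearby iterates approach a Hilbert ball whose radius depends on the mismatch.

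Gains above one resemble overrelaxation. Overrelaxed matrix scaling converges locally for relaxation parameters in $(0,2)$ [7], and globally on a smaller interval that depends on the kernel [8]. A log-ratio update is used numerically for martingale transport in [9].

*Motivation.* Problem (1) does not involve $\lambda$, and [1, Remark 2] sets $\lambda=1$. For the algorithm, however, $\lambda$ acts as a step size. One would like to know from the channels alone which values are safe.

*Connections with nested logit models.* A finite-state analogue of the algorithm is the share inversion of Berry, Levinsohn and Pakes [10], applied to a mixture of nested logit models [11]. Grigolon and Verboven [12] damp that iteration in a way that corresponds to $b\le1$. We first build a cycle in such a finite model and then transfer it to a diffusion.

*Contributions.* Under A1-A2, we prove the following.

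- If $1<b<2$ and $b\le2a$, the terminal PDF converges to $\rho_1$ globally and geometrically in the Rényi divergence of order $b$ (Theorem 1). The channels may depend on time and state, and no fixed point is assumed. This covers the condition $G\succeq\Sigma$ of [1] whenever $G\prec2\Sigma$.
- For $n\ge2$ and any constant channels whose extreme gains satisfy $b>\max\{1,\min\{2a,2\}\}$, there are a horizon, a time-dependent drift and endpoint PDFs for which the algorithm has an exact cycle (Theorem 2).

For completeness, Theorem 1 also treats $b\le1$ by the usual dual ascent argument. Our convergence statements concern the terminal PDF rather than Hilbert's metric. A cycle excludes convergence in both senses. Table I collects the results.

**Table I.** Worst-case behavior for constant channels under A1-A2.

| Mismatch ratio | $b\le1$ | $1<b<2$ | $b=2$ | $b>2$ |
|---|---|---|---|---|
| $b/a\le2$ | converges | converges geometrically | undecided | can cycle |
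| $b/a>2$ | converges | can cycle | can cycle | can cycle |

For example, let $\sigma=I$ and $\lambda=1$. The algorithm always converges for $gg^\top=\mathrm{diag}(1.9,\,0.95)$. It can cycle for $gg^\top=\mathrm{diag}(1.01,\,0.5)$, although $\|G-\Sigma\|$ is then smaller.

*Organization.* Sec. II sets up the recursion and a comparison tool. Sec. III proves convergence. Sec. IV constructs the finite cycle, and Sec. V realizes it with prescribed channels. Sec. VI concludes.

## II. Preliminaries

### A. The Recursion in Logarithmic Coordinates

Call a function *regular* if it is $C^2$ with $\frac12$-Hölder second derivatives. Let $\varphi,\widehat\varphi$ be the Schrödinger factors in one epoch of [1, Algorithm 1], and let $h:=\log\varphi(T,\cdot)$. By [1, eq. (19)], $V=V^h:=\log\varphi$ solves

$$
\partial_tV+\langle f,\nabla V\rangle+\tfrac12\langle\nabla V,G\nabla V\rangle+\tfrac12\langle\Sigma,\mathrm{Hess}\,V\rangle=q/\lambda,\qquad V(T)=h, \tag{2}
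$$

and $\widehat\varphi\varphi$ is the PDF of

$$
dX=(f+G\nabla V)\,dt+\sigma\,dw,\qquad X_0\sim\rho_0. \tag{3}
$$

Let $\mathbb P^h$ be the law of (3), $\mathbb P^h_x$ its law given $X_0=x$, and $\mu^h$ its terminal PDF. The update $\varphi(T)\leftarrow\rho_1/\widehat\varphi(T)$ becomes

$$
\mathcal Th=h+\log(\rho_1/\mu^h). \tag{4}
$$

By classical parabolic theory [13, Chs. IV-V], $\mathcal T$ maps regular functions to regular functions.

**Definition 1.** The algorithm *converges globally* if, for every regular $h_0$, the iterates $h_j=\mathcal T^jh_0$ satisfy $\|\mu^{h_j}-\rho_1\|_{L^1}\to0$. A *cycle* is a family $(h_k)_{k\in\mathbb Z_p}$ of regular functions, $p\ge2$, distinct modulo constants, such that $\mathcal Th_k=h_{k+1}$ modulo constants.

Along a cycle, $\mu^{h_k}$ takes finitely many values, none equal to $\rho_1$. The Hilbert distance between successive iterates also stays bounded away from zero.

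Under A1-A2, problem (1) is always feasible. Let $\rho(t)$ interpolate linearly between $\rho_0$ and $\rho_1$, solve $\Delta\phi=-\partial_t\rho$, and define the smooth field $v$ by

$$
\rho(f+Gv)-\tfrac12\nabla\cdot(\Sigma\rho)=\nabla\phi. \tag{5}
$$

Then $u=\lambda g^\top v$ steers $\rho_0$ to $\rho_1$.

### B. Two Parabolic Estimates

**P1** (Gaussian bounds [14], periodized). For a diffusion with tensor $\Sigma$ and drift bounded by $B$, the transition density from time $t$ to time $s$ is at most $C(s-t)^{-n/2}$. It is at least $1/C$ if $s-t\ge T/4$. Here $C$ depends only on $\Sigma,B,T$.

**P2** (Interior gradient bound [13, Ch. V, Theorem 3.1]). If a solution of (2) satisfies $|V|\le B$ on $[0,T/2]$, then $|\nabla V|\le C$ on $[0,T/4]$. Here $C$ depends only on $B,T$ and the coefficients.

### C. Comparing Two Backward Passes

For regular $h,h'$, let $W_t:=(V^{h'}-V^h)(t,X_t)$, and let $L_t$ be the density process of $\mathbb P^{h'}$ with respect to $\mathbb P^h$. Expectations are under $\mathbb P^h$.

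**Proposition 1 (Comparison).**

(a) The process $e^{\alpha W_t}L_t^\beta$ is a submartingale if
$$(\alpha+\beta\gamma)(\alpha+(\beta-1)\gamma)\ge0\quad\text{for all }\gamma\in[a,b].$$
It is a supermartingale if the reverse inequality holds for all $\gamma\in[a,b]$.

(b) If $|h'-h|\le B$, then, with $C$ depending only on $b$ and $B$,
$$|V^{h'}(0,x)-V^h(0,x)|+\|\mathbb P_x^{h'}-\mathbb P_x^h\|_{\rm TV}^2\le C\,\mathbb E_x|W_T|.$$

*Proof.* We may take $\sigma=\Sigma^{1/2}$. Put $z=\sigma\nabla(V^{h'}-V^h)$ and $\Gamma=\sigma^{-1}G\sigma^{-1}$, so that $aI\preceq\Gamma\preceq bI$. Subtracting two copies of (2) and applying the Itô and Girsanov formulas gives
$$dW=\langle z,dw\rangle-\tfrac12\langle z,\Gamma z\rangle dt,\qquad d\log L=\langle\Gamma z,dw\rangle-\tfrac12|\Gamma z|^2dt.$$
The drift of $e^{\alpha W}L^\beta$ is therefore this process multiplied by
$$\tfrac12\big\langle z,(\alpha+\beta\Gamma)(\alpha+(\beta-1)\Gamma)z\big\rangle.$$
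Since $z$ is bounded, (a) follows.

The same formulas give $0\le \mathrm{KL}(\mathbb P_x^h\|\mathbb P_x^{h'})\le b(W_0-\mathbb E_xW_T)$. Part (a) with $(\alpha,\beta)=(b,0)$ gives $W_0\le b^{-1}\log\mathbb E_xe^{bW_T}\le e^{bB}\mathbb E_x|W_T|$. Pinsker's inequality completes (b). ∎

## III. Global Convergence of the Recursion

We first show that all iterates mix at a common rate. We then prove a contraction for a single initial state, and combine the two facts.

### A. Uniform Mixing

**Proposition 2.** There is $\theta\in(0,1)$, independent of $h,\rho_0,\rho_1$, such that $\mathbb P_x^h(X_T\in\cdot)\ge\theta\mu^h$ for all $x$.

*Proof.* We adapt the classical subsolution and supersolution argument for Harnack inequalities. Let $Q_{t,s}$ be the uncontrolled transition operator. Under the uncontrolled dynamics, $e^{\gamma V}$ has drift
$$\gamma e^{\gamma V}\big(q/\lambda+\tfrac12\langle\nabla V,(\gamma\Sigma-G)\nabla V\rangle\big).$$
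Hence, for $t<s$,

$$
e^{bV(t)}\le Q_{t,s}e^{bV(s)},\qquad Q_{t,s}e^{aV(s)}\le Ce^{aV(t)}. \tag{6}
$$

Add a constant to $h$ so that $\min V(T/2)=0$. By (6) and P1, $\int e^{aV(s)}\le C$ for $s\ge3T/4$. With $\overline V(t)=\max V(t,\cdot)$, it follows that
$$e^{b\overline V(t)}\le C(s-t)^{-n/2}e^{(b-a)\overline V(s)}\qquad(3T/4\le t<s\le T).$$
For $t_i=T-2^{-i}T/4$ this gives $\overline V(t_i)\le(1-a/b)\overline V(t_{i+1})+C(1+i)$. Since $\overline V$ is bounded, iteration yields $\overline V(3T/4)\le C$, independently of $h$.

Now (6) gives $|V|\le C$ on $[0,T/2]$. By P2, the drift of (3) is uniformly bounded on $[0,T/4]$. By P1, its transition density over that interval lies in $[1/C,C]$. The Markov property gives $\mathbb P_x^h(X_T\in\cdot)\ge C^{-2}\mathbb P_{x'}^h(X_T\in\cdot)$. Average over $x'\sim\rho_0$. ∎

### B. Contraction from One Initial State

**Proposition 3.** Let $1<b<2$, $b\le2a$, and $c=\frac15\min\{b-1,2-b\}$. In the notation of Sec. II-C, put $F=\mathbb E_xe^{bW_T}$ and $R=\mathbb E_xe^{W_T}$. Then
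$$\mathbb E_x\big[e^{bW_T}L_T^{1-b}\big]\le(1-c)F+cR^b.$$

*Proof.* In $L^2(\mathbb P^h_x)$, define
$$Y=e^{bW_T/2}/\sqrt F,\qquad l=\sqrt{L_T},\qquad \zeta=Y/l.$$
Then $\|Y\|=\|l\|=1$. Because $b\le2a$, we have $(b-\gamma)(b-2\gamma)\le0$ on $[a,b]$. Proposition 1(a), with $(\alpha,\beta)=(b,-1)$ and $(b/2,1/2)$, therefore gives
$$\|\zeta\|^2\le e^{bW_0}/F\le\langle Y,l\rangle^2\le1.$$

Put $\delta_1=1-\|\zeta\|^2\ge0$ and $\delta_2=\|\zeta-Y\|^2$. The last display implies $\|Y-l\|^2\le2\delta_1$. Since $b\le2$, Jensen's inequality gives $\langle\zeta,l\rangle^2=(\mathbb E_xY)^2\le R^b/F$. Consequently,

$$
1-R^b/F\le2-2\langle\zeta,l\rangle=\delta_1+\|\zeta-l\|^2\le5\delta_1+2\delta_2. \tag{7}
$$

For $t>0$, the refined Young inequality [15] states that
$$t^{b-1}\le1+(b-1)(t-1)-5c(\sqrt t-1)^2.$$
This is the weighted arithmetic-geometric mean inequality for $1,\sqrt t,t$. Set $t=1/L_T$, multiply by $Y^2$, and take expectations:
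$$\mathbb E_x[Y^2L_T^{1-b}]\le1-(b-1)\delta_1-5c\delta_2\le1-c(1-R^b/F).$$
The last step uses (7). Multiplying by $F$ proves the claim. ∎

### C. The Convergence Theorem

Let $\Phi(h):=\int\rho_1^b(\mu^h)^{1-b}$. For $b>1$, the Rényi divergence of $\rho_1$ from $\mu^h$ is $(b-1)^{-1}\log\Phi(h)$, and it dominates $\mathrm{KL}(\rho_1\|\mu^h)$.

**Theorem 1.** Assume A1-A2, and let $h_j=\mathcal T^jh_0$ with $h_0$ regular.

(i) If $1<b<2$ and $b\le2a$, then, with $\theta,c$ from Propositions 2 and 3,
$$\Phi(h_j)-1\le(1-c\theta)^j\big(\Phi(h_0)-1\big).$$

(ii) If $b\le1$, then $\sum_j\mathrm{KL}(\rho_1\|\mu^{h_j})<\infty$.

In both cases the algorithm converges globally.

*Proof.* Take $h'=\mathcal Th$ in Sec. II-C, and put $r=\rho_1/\mu^h$. Then $e^{W_T}=r(X_T)$ has mean one, and $\Phi(h)=\mathbb Ee^{bW_T}$.

(i) We have $\mathbb E[L_T\mid X_T]=(\mu^{h'}/\mu^h)(X_T)$. Convexity of $t^{1-b}$ and Proposition 3 give
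$$\Phi(h')\le\mathbb E[e^{bW_T}L_T^{1-b}]\le(1-c)\Phi(h)+c\int R^b\rho_0.$$
By Proposition 2, $\mathbb P^h_x(X_T\in\cdot)=\theta\mu^h+(1-\theta)m_x$, where the probability measures $m_x$ average to $\mu^h$. Thus
$$R(x)^b=\Big(\theta+(1-\theta)\int r\,dm_x\Big)^b\le\theta+(1-\theta)\int r^b\,dm_x.$$
Hence $\int R^b\rho_0\le\theta+(1-\theta)\Phi(h)$, which proves (i).

(ii) Let $D(h)=\int h\rho_1-\int V^h(0)\rho_0$. Proposition 1(a) with $(\alpha,\beta)=(1,0)$ gives $\mathbb EW_0\le\log\mathbb Ee^{W_T}=0$. Therefore
$$D(h')-D(h)=\mathrm{KL}(\rho_1\|\mu^h)-\mathbb EW_0\ge\mathrm{KL}(\rho_1\|\mu^h).$$
For $\rho,v$ as in (5), equation (2) gives $\frac d{dt}\int V^h\rho\le\int(q/\lambda+\frac12\langle v,Gv\rangle)\rho$. So $D$ is bounded above, and (ii) follows.

The final assertion follows from Pinsker's inequality. ∎

## IV. A Cycle in a Finite Model

Throughout this section, fix two gains with
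$$1<\gamma_+<2,\qquad K:=\gamma_+/\gamma_->2.$$
We prescribe a periodic orbit first and then build a model that produces it.

### A. The Prescribed Orbit

Choose $\varepsilon>0$ with $\omega:=(1-\varepsilon)\gamma_+>1$ and $3\varepsilon<1-2/K$. Define
$$s_1=0,\qquad s_i=\prod_{j=i+1}^p\frac{j-\omega}{j-1}\quad(2\le i\le p).$$
Then $0=s_1<s_2<\dots<s_p=1$, and $s_2\to0$ as $p\to\infty$. Fix an odd $p\ge5$ with $2s_2<\varepsilon$. For $1\le i\le p$, put
$$d_i=i(1-s_i),\qquad I_i=1-(1-\varepsilon)s_i\ \ (i\ne2),\qquad I_2=1-2s_2/\gamma_+.$$
Read the indices of $d$ and $I$ modulo $p$, so that $d_0=0$ and $I_0=\varepsilon$. All $I_i$ are positive.

Using $(i-\omega)s_i=(i-1)s_{i-1}$ for $i\ge3$, and checking $i=1,2$ directly, we find

$$
d_i-d_{i-1}=1+\gamma_+(I_i-1)\qquad(i\in\mathbb Z_p). \tag{8}
$$

Also, $I_i\le1-(1-\varepsilon)s_i\le d_i+\varepsilon s_i$ for $1\le i\le p$. Hence

$$
I_i\le d_i+\varepsilon,\quad\text{with strict inequality unless } i=0\text{ in }\mathbb Z_p. \tag{9}
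$$

Let $\mathcal Y=\mathbb Z_p\cup\{o\}$ be a set of labels, and let $N$ be large. For a phase $k\in\mathbb Z_p$ and a label $y\in\mathbb Z_p$, set
$$\mathsf h_k(y)=-Nd_{y-k}/\gamma_+,\qquad\mu_k(y)=e^{-NI_{y-k}},\qquad\nu(y)=e^{-N(1-1/\gamma_+)}.$$
Set $\mathsf h_k(o)=0$ and $\mu_k(o)=\nu(o)=1-\sum_ie^{-NI_i}>0$. The $\mu_k$ are probability vectors, and the $\mathsf h_k$ are distinct modulo constants. By (8),

$$
\mathsf h_{k+1}=\mathsf h_k+\log(\nu/\mu_k). \tag{10}
$$

Normalizing $\nu$ would only add a constant to (10). It remains to find a model whose response to $\mathsf h_k$ is $\mu_k$.

### B. Trees that Produce the Orbit

A *tree* is a finite rooted tree in which each internal node has gain $\gamma_-$ or $\gamma_+$, and each leaf $[y,c]$ has a label $y\in\mathcal Y$ and an offset $c\in\mathbb R$.

Given $\mathsf h\in\mathbb R^{\mathcal Y}$, the leaf $[y,c]$ has value $\mathsf h(y)+Nc/\gamma_+$. A node with gain $\gamma$ and child values $v_j$ has value $v=\gamma^{-1}\log\sum_je^{\gamma v_j}$, and it selects child $j$ with probability $e^{\gamma(v_j-v)}$. Let $\pi(\mathsf h)$ be the law of the label reached from the root.

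In phase $k$, give the leaf $[y,c]$ the *score* $c-d_{y-k}$, or $c$ if $y=o$. Give each internal node the largest score among its children. For $\mathsf h=\mathsf h_k$, each value equals $N/\gamma_+$ times the score, up to $O(1)$.

Define the *cost* of an edge as the drop in score along it, divided by $K$ if the parent has gain $\gamma_-$. Let $J(y,k)\in[0,\infty]$ be the least total cost of a path from the root to the label $y$. Then, with constants independent of $N$,

$$
\pi(\mathsf h_k)(y)\asymp e^{-NJ(y,k)}. \tag{11}
$$

The next result gives a tree which, with weight $e^{-NA}$, supplies one prescribed mass and is negligible for all the others.

**Proposition 4.** For each $i\in\mathbb Z_p$ there are a tree and a number $A>0$, both independent of $N$, such that

$$
A+J(i,0)=I_i,\qquad A+J(y,k)>I_{y-k}\quad\text{for }(y,k)\in\mathbb Z_p^2\setminus\{(i,0)\}. \tag{12}
$$

*Proof.* **Case $i=0$.** Take a $\gamma_+$-node with leaves $[0,0]$ and $[o,0]$, and let $A=\varepsilon$. Then $J(0,k)=d_{-k}$, and (9) gives (12).

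**Case $i=1$.** Take the single leaf $[1,0]$ and $A=1$. This works because $I_j<1$ for $j\ne1$.

**Case $3\le i\le p-1$.** Define the tent function
$$c_j=d_i\min\Big\{\frac ji,\ \frac{p-j}{p-i}\Big\},\qquad0\le j\le p,$$
and view it on $\mathbb Z_p$. Bounding its increase along each of the two arcs from $k$ to $y$ gives $c_y-c_k\le c_{y-k}$. We claim that

$$
d_j-c_j\ge0\quad\text{and}\quad d_j-c_j>I_j-I_i\qquad(j\ne i). \tag{13}
$$

For $1\le j<i$, we have $d_j-c_j=j(s_i-s_j)$, whereas $I_j-I_i\le(1-\varepsilon)(s_i-s_j)$. For $i<j\le p$, we have $I_j<I_i$. Moreover, $d$ is concave on $\{i,\dots,p\}$ by (8), so it lies above its chord $c$. This proves (13).

Take a $\gamma_+$-node with leaves $[y,c_y]$, $y\in\mathbb Z_p$, and let $A=I_i$. Since $c_y-c_k\le d_{y-k}$ with equality at $y=k$, the root has score $c_k$. Thus
$$J(y,k)=c_k-c_y+d_{y-k}.$$
If $y-k\ne i$, then (12) follows from (13). If $y-k=i$, then $J(y,k)=c_k+(d_i-c_y)$, which is zero for $k=0$ and positive otherwise.

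**Case $i=2$.** This is the only case that needs the second gain. Choose an integer $\ell$ such that
$$\eta:=d_2/\ell\le\min\{\varepsilon,d_1,\dots,d_{p-1}\},$$
and put $c_j=-d_2+j\eta$ for $0\le j\le\ell$. Let $\mathsf R_0$ be a $\gamma_+$-node with leaves $[2,0]$ and $[o,c_0]$. For $1\le j\le\ell$, define:

- $\mathsf Z_j$, of gain $\gamma_+$, with children $[0,c_j]$ and $[o,c_{j-1}]$;
- $\mathsf S_j$, of gain $\gamma_-$, with children $\mathsf Z_j$ and $\mathsf R_{j-1}$;
- $\mathsf R_j$, of gain $\gamma_+$, with children $\mathsf S_j$ and $[o,c_j]$.

The root is $\mathsf R_\ell$. Put

$$
A=I_2-d_2/K\ \ge\ 1-2s_2-2/K\ >\ 2\varepsilon\ \ge\ \varepsilon+\eta. \tag{14}
$$

In phase $0$, the node $\mathsf R_0$ and the leaf $[2,0]$ have score $c_0$, and $\mathsf Z_j,\mathsf S_j,\mathsf R_j$ have score $c_j$. The path to label $2$ drops by $\eta$ at each $\gamma_-$-node and nowhere else. So $J(2,0)=d_2/K$, as required. For label $0$ it suffices that $A>\varepsilon=I_0$.

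In a phase $k\ne0$, the node $\mathsf Z_j$ has score $c_{j-1}$, because $d_{-k}\ge\eta$. By induction, $\mathsf R_j$ has score $\max\{c_j,-d_{2-k}\}$, and $\mathsf S_j$ has the same score as $\mathsf R_{j-1}$. The root has score $0$, and the path to label $2$ now drops only at $\gamma_+$-nodes. Hence $J(2,k)=d_{2-k}$. The last edge of any path to label $0$ costs $d_{-k}-\eta$, so $J(0,k)\ge d_{-k}-\eta$. Both required inequalities follow from (9) and (14). ∎

Associate with a tree $\mathsf t$ the vector $\Pi^{\mathsf t}=\big(\pi^{\mathsf t}(\mathsf h_k)(y)\big)_{(y,k)\in\mathbb Z_p^2}\in\mathbb R^{p^2}$.

**Proposition 5.** For large $N$, there are $p^2+1$ trees whose vectors $\Pi^{\mathsf t}$ are the vertices of a nondegenerate simplex containing $(\mu_k(y))_{(y,k)\in\mathbb Z_p^2}$ in its interior.

*Proof.* For each $(y',k')\in\mathbb Z_p^2$, take the tree of Proposition 4 for $i=y'-k'$, and add $k'$ to all its labels in $\mathbb Z_p$. Call it $\mathsf t$, and choose $\alpha_{\mathsf t}$ so that $\alpha_{\mathsf t}\Pi^{\mathsf t}(y',k')=\mu_{k'}(y')$.

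By (11) and (12), $\alpha_{\mathsf t}\asymp e^{-NA}\to0$, and the square matrix with entries $\alpha_{\mathsf t}\Pi^{\mathsf t}(y,k)/\mu_k(y)$ tends to the identity. These $p^2$ vectors are therefore a basis. The coordinates of $(\mu_k(y))$ in this basis are $(1+o(1))\alpha_{\mathsf t}$, so they are positive with sum less than one. Add the single-leaf tree $[o,0]$, whose vector is zero. ∎

We fix such an $N$ and these trees. The conclusion persists under small perturbations of the vertices and of the point, and the barycentric weights vary continuously.

## V. Cycles for Prescribed Constant Channels

Let $n\ge2$, let $G,\Sigma\succ0$ be constant, and let $q=0$. For $\xi\in\mathbb Z^n\setminus\{0\}$, define the directional gain
$$\gamma(\xi)=\frac{\langle\xi,G\xi\rangle}{\langle\xi,\Sigma\xi\rangle},$$
and set $\gamma(0):=\gamma(e_1)$. We write $\gamma(D)$ for the Fourier multiplier with this symbol.

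Suppose that $f=0$ and that $h$ depends only on $\vartheta=\langle\xi,x\rangle\bmod1$. Then $e^{\gamma(\xi)V}$ solves a backward heat equation in $\vartheta$. From any starting point, the controlled terminal law of $\vartheta$ is the uncontrolled law reweighted by $e^{\gamma(\xi)h}$. We call this the *scalar reduction*. It lets different directions play the roles of different gains.

A *stage* is a time interval together with a smooth drift that vanishes near its ends. Stages can be concatenated without violating A1. Our example consists of stages that emulate the trees, followed by one stage without drift.

### A. Emulating the Trees

Assume that the gains of Sec. IV are $\gamma_\pm=\gamma(\xi_\pm)$ for nonzero integer vectors $\xi_\pm$. Fix distinct points $z_y\in\mathbb T^1$, $y\in\mathcal Y$. Put $\bar z_y=(z_y,0,\dots,0)$, and let $U_y$ be the uniform law on $\{x_1=z_y\}$.

Call an object *$M$-symmetric* if it has period $1/M$ in each of $x_2,\dots,x_n$. Let $\mathsf W_1$ denote the Wasserstein distance of order one.

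**Proposition 6.** Let $M$ be a positive integer. Let $\mathcal F$ be a family of regular $M$-symmetric functions that is relatively compact in the uniform norm. There are an $M$-symmetric stage and smooth positive $M$-symmetric PDFs $\rho^{\mathsf t}$, one for each tree, with the following property. For every $\psi\in\mathcal F$, the terminal law $m^{\mathsf t}_\psi$ of (3), with terminal datum $\psi$ and initial PDF $\rho^{\mathsf t}$, satisfies
$$\mathsf W_1\Big(m^{\mathsf t}_\psi,\ \sum_y\pi^{\mathsf t}\big(\psi(\bar z_\cdot)\big)(y)\,U_y\Big)\le n/M.$$

*Proof.* Work on the quotient of $\mathbb T^n$ by the symmetry, replacing $\xi_\pm$ by $M\xi_\pm$. The Dirac mass at $\bar z_y$ lifts to a law within distance $n/(2M)$ of $U_y$. It therefore suffices to approximate the corresponding mixtures of Dirac masses to arbitrary accuracy.

*Reduction to one level.* Insert single-child nodes so that all leaves have the same depth and the gain depends only on depth. Let $P_{vc}$ be the probability that node $v$ selects child $c$ when $\mathsf h=0$. Subtract from each node its value at $\mathsf h=0$. The offsets disappear, and values $\psi$ and conditional expectations $\chi$ propagate by

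$$
\psi_v=\gamma^{-1}\log\sum_cP_{vc}e^{\gamma\psi_c},\qquad
\chi_v=\sum_cP_{vc}e^{\gamma(\psi_c-\psi_v)}\chi_c. \tag{15}
$$

Place each leaf $c$ with label $y$ at $x_c=\bar z_y$. Place the internal nodes at points $x_v$ such that, for each of $\xi_\pm$, the numbers $\langle\xi,x_v\rangle\bmod1$ are distinct.

A stage maps a pair $(\psi,\chi)$, with $\psi$ regular and $\chi$ continuous, to the pair
$$x\mapsto\big(V^\psi(0,x),\ \mathbb E^\psi_x\chi(X_{\rm end})\big).$$
This map does not increase uniform norms. By Proposition 1(b), it preserves relative compactness. We show below that, on any relatively compact family of pairs, a stage can reproduce one level of (15) at the points $x_v$ to any accuracy.

Since (15) is Lipschitz on bounded sets, we can then choose stages successively from the leaves to the roots. We start with $\psi\in\mathcal F$ and with all 1-Lipschitz $\chi$ that vanish at the origin. Concentrating $\rho^{\mathsf t}$ near the root of $\mathsf t$ completes the proof.

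*Diffusion step.* Consider a level with gain $\gamma(\xi)$, and let $\delta>0$. Begin with a short interval without drift. The uncontrolled laws of $\vartheta$ started from the different $x_v$ then concentrate on disjoint arcs. Choose disjoint closed arcs $\Theta_{vc}$ whose probabilities from $x_v$ are within $\delta$ of $P_{vc}$.

Choose smooth cutoffs $0\le\kappa_{vc}\le1$ with disjoint supports, equal to one on $\Theta_{vc}$. Put $\bar\psi=\sum\psi(x_c)\kappa_{vc}(\vartheta)$, and define $\bar\chi$ likewise. By the scalar reduction, this interval maps $(\bar\psi,\bar\chi)$ to (15), up to $O(\delta)$ at each $x_v$.

The terminal law under $\mathbb P_{x_v}^{\bar\psi}$ has mass $O(\delta)$ outside the slabs $\{\vartheta\in\Theta_{vc}\}$. The functions $\bar\psi$ range over a bounded subset of a finite-dimensional space of smooth functions. So, by P1, this law has a density bounded independently of $\psi$.

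*Transport step.* Fill each slab, up to arbitrarily small volume, with finitely many disjoint closed balls. Since $n\ge2$, a smooth isotopy moves the centers of the balls in the slab of $(v,c)$ to distinct points near $x_c$. Precede it by an isotopy that shrinks each ball toward its center. The resulting diffeomorphism $\phi$ can thus be chosen so that, uniformly over the family,
$$\mathbb E_{x_v}^{\bar\psi}\big[(|\psi\circ\phi-\bar\psi|+|\chi\circ\phi-\bar\chi|)(X_{\rm end})\big]=O(\delta).$$
By Proposition 1(b), the diffusion step maps $(\psi\circ\phi,\chi\circ\phi)$ to (15), up to $O(\sqrt\delta)$.

After the diffusion step, apply the drift that runs this isotopy in time $\tau'$. As $\tau'\to0$, rescaling time and applying Gronwall's inequality show that the uncontrolled endpoint tends to $\phi(x)$ in probability, uniformly in $x$. Use Proposition 1(b) to compare $\psi$ with the constant datum $\psi(\phi(x))$, whose control is zero. It shows that the output of this interval tends to $(\psi\circ\phi,\chi\circ\phi)$, uniformly in $x$ and over the family. Take $\tau'$ small. ∎

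### B. The Final Stage

Consider the stage $[0,\tau]$ with $f=0$. Let $\Psi(h)=V^h(0)$, and let $\mu(h,m)$ be the terminal PDF for the initial law $m$. Fix the Sobolev order $r=n+4$, so that functions in $H^r$ are regular.

**Proposition 7.** Let $h^0$ be smooth. On an $H^r$-neighborhood of $h^0$, the maps $\Psi$ and $\mu(\cdot,m)$ are differentiable into $H^r$, and

$$
\|\mu(h,m)-\mu(h,m')\|_{H^r}\le C\,\mathsf W_1(m,m'). \tag{16}
$$

For each $m$, the derivative of $\log\mu(\cdot,m)$ at $h^0$ is $\gamma(D)$ plus a compact operator.

*Proof.* Let $\mathbb W^s=L^2_tH^{s+1}\cap H^1_tH^{s-1}\subset C_tH^s$. We use the following standard fact [16]. A linear uniformly parabolic operator with smooth coefficients, paired with the initial trace, is an isomorphism from $\mathbb W^s$ onto $L^2_tH^{s-1}\times H^s$ for every integer $s$.

The bilinear terms $\langle\nabla V,G\nabla V'\rangle$ and $\nabla\cdot(\rho G\nabla V)$ are bounded from $\mathbb W^r\times\mathbb W^r$ to $L^2_tH^{r-1}$. By the implicit function theorem, $V^h\in\mathbb W^r$ depends smoothly on $h$ near $h^0$. So does the forward solution operator $H^r\to H^r$ over $[\tau/2,\tau]$.

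For $s\ge r$, the first bilinear term in fact maps $\mathbb W^s\times\mathbb W^s$ into $L^2_tH^s$. Multiplying $V$ by a time cutoff and applying the isomorphism therefore gains one derivative away from $t=\tau$. By repetition, $V^h$ on $[0,\tau/2]$ depends smoothly on $h$ in every $\mathbb W^s$.

The same cutoff argument, applied to the linear forward equation, shows that its solution operator over $[0,\tau/2]$ maps $H^{-r}$ to $H^{r+1}$ and is smooth in $h$. Since $\|m-m'\|_{H^{-r}}\le C\,\mathsf W_1(m,m')$, differentiability and (16) follow.

Now perturb $h^0$ in a direction $v\in H^r$. Let $\dot V$ and $l$ be the variations of $V$ and $\log\rho$, and write $\Delta_G=\langle G,\mathrm{Hess}\,\cdot\rangle$, and likewise $\Delta_\Sigma$. Linearizing (2) gives $\dot V-e^{(\tau-t)\Delta_\Sigma/2}v\in\mathbb W^{r+1}$. On $[\tau/2,\tau]$, the unperturbed PDF is smooth and positive, and
$$\partial_tl=\tfrac12\Delta_\Sigma l-\Delta_G\dot V+\langle\Sigma\nabla\log\rho-G\nabla V,\nabla l\rangle-\langle\nabla\log\rho,G\nabla\dot V\rangle.$$
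The last two terms lie in $L^2_tH^r$, and $l(\tau/2)\in H^{r+1}$. Up to a remainder bounded in $H^{r+1}$ by $C\|v\|_{H^r}$, we obtain
$$l(\tau)=-\int_0^{\tau/2}e^{t\Delta_\Sigma}\Delta_Gv\,dt.$$
This operator has symbol $\gamma(\xi)\big(1-e^{-2\pi^2\tau\langle\xi,\Sigma\xi\rangle}\big)$, so it differs from $\gamma(D)$ by a compact operator. ∎

### C. Exact Cycles

**Theorem 2.** Let $n\ge2$ and $\lambda>0$. Let $g,\sigma$ be constant with $gg^\top,\Sigma\succ0$, and let $a,b$ be the smallest and largest eigenvalues of $\Sigma^{-1}G$. If
$$b>\max\{1,\min\{2a,2\}\},$$
then there are $T>0$, a smooth drift $f(t,x)$, and smooth positive PDFs $\rho_0,\rho_1$ on $\mathbb T^n$ such that, with $q=0$, the algorithm has a cycle.

*Proof.* The directional gains $\gamma(\xi)$ are dense in $[a,b]$. We distinguish two cases.

**Case 1: $\max\{1,2a\}<b\le2$.** Choose $\xi_\pm$ whose gains satisfy the assumptions of Sec. IV.

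*Step 1: an idealized cycle.* Put $\gamma=\gamma(e_1)$. Let $\mathsf k_y(x_1)$ be the periodic heat kernel centered at $z_y$ with variance $\Sigma_{11}\tau$. Define
$$\widetilde\rho=\sum_y\nu(y)\mathsf k_y,\qquad\beta_k(y)=\mu_k(y)e^{-\gamma\mathsf h_k(y)}.$$
For $h=(h_k)\in(H^r)^p$, define
$$\widetilde\mu_k(y)=Z_k^{-1}\beta_k(y)e^{\gamma\Psi(h_k)(\bar z_y)},\qquad\bar m_k=\sum_y\widetilde\mu_k(y)U_y,$$
where $Z_k$ makes $\widetilde\mu_k$ a probability vector. Set

$$
\mathcal E_k(h)=h_{k+1}-h_k-\log\widetilde\rho+\log\big(Z_k\,\mu(h_k,\bar m_k)\big). \tag{17}
$$

Let $(\mathcal Ah)_k=h_{k+1}-(1-\gamma(D))h_k$. At frequency $\xi$, this is a normal matrix with eigenvalues $e^{2\pi\mathrm ij/p}-(1-\gamma(\xi))$. Since $p$ is odd and $1-\gamma(\xi)\in[-1,1-a]$, the operator $\mathcal A$ has a bounded inverse on $(H^r)^p$.

If all $h_k$ depend only on $x_1$, the scalar reduction gives

$$
\mathcal E_k(h)=(\mathcal Ah)_k-\log\frac{\sum_y\nu(y)\mathsf k_y}{\sum_y\beta_k(y)\mathsf k_y}. \tag{18}
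$$

On such functions $\mathcal A$ is a constant matrix. So $\mathcal E$ has a smooth zero $h^0$ depending only on $x_1$.

As $\tau\to0$, the logarithm in (18) remains uniformly bounded. Near $z_y$ it tends uniformly to $\log(\nu(y)/\beta_k(y))$, which equals $\mathsf h_{k+1}(y)-(1-\gamma)\mathsf h_k(y)$ by (10). Thus $h^0_k$ stays bounded and tends to $\mathsf h_k(y)$ near $z_y$. It follows that $\Psi(h_k^0)(\bar z_y)\to\mathsf h_k(y)$.

Fix $\tau$ small. For $h$ near $h^0$, the vectors $\Psi(h_k)(\bar z_\cdot)$ are then distinct modulo constants. Moreover, the tree responses to these vectors, and the vectors $\widetilde\mu_k$, are within half the perturbation allowed after Proposition 5.

*Step 2: controlling the other coordinates.* By Proposition 7, $D\mathcal E(h^0)=\mathcal A+\mathcal K$ with $\mathcal K$ compact, since varying the weights adds only a finite-rank term. By (18), $\mathcal K$ vanishes on functions of $x_1$.

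An $M$-symmetric function is the orthogonal sum of a function of $x_1$ and a function whose frequencies satisfy $|\xi|\ge M$. By compactness, the norm of $\mathcal K$ on $M$-symmetric functions tends to zero as $M\to\infty$.

Let $\mathbb B_M$ be the set of $M$-symmetric $h$ with $\|h-h^0\|_{H^r}\le\varrho$. We can fix $\varrho>0$ so small that the conclusions of Step 1 hold on $\mathbb B_M$ and, for all large $M$,

$$
\|h-h^0-\mathcal A^{-1}\mathcal E(h)\|_{H^r}\le\varrho/2\qquad(h\in\mathbb B_M). \tag{19}
$$

*Step 3: attaching the trees.* Apply Proposition 6 to $\mathcal F=\{\Psi(h_k):h\in\mathbb B_M,\ k\in\mathbb Z_p\}$, and place the resulting stage before the final stage. This fixes $f$ and $T$.

Let $\chi_y(x_1)$ be a smooth partition of unity, independent of $M$, with $\chi_y(z_y)=1$. For large $M$ and $h\in\mathbb B_M$, Propositions 5 and 6 give unique positive weights $w_{\mathsf t}(h)$, summing to one, such that
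$$m_k:=\sum_{\mathsf t}w_{\mathsf t}(h)\,m^{\mathsf t}_{\Psi(h_k)}\quad\text{satisfies}\quad\int\chi_y\,dm_k=\widetilde\mu_k(y)$$
for all $k,y\in\mathbb Z_p$. The equation for $y=o$ follows from total mass. The weights do not depend on $k$.

Each $m_k$ is within $n/M$ of a mixture of the $U_y$. Testing against $\chi_y$ shows that the coefficients of this mixture are $\widetilde\mu_k(y)+O(1/M)$. Hence $\mathsf W_1(m_k,\bar m_k)=O(1/M)$.

Define $\mathcal E^M$ by (17), with $m_k$ in place of $\bar m_k$. The logarithm is Lipschitz in $H^r$ near a positive smooth function, so (16) gives $\|\mathcal E^M-\mathcal E\|_{H^r}=O(1/M)$ uniformly on $\mathbb B_M$. By (19), for large $M$ the map
$$h\mapsto h-\mathcal A^{-1}\mathcal E^M(h)$$
sends $\mathbb B_M$ into itself.

*Step 4: closing the cycle.* The set $\mathbb B_M$ is convex, and it is compact and metrizable in the weak topology. Weak convergence in $\mathbb B_M$ implies uniform convergence. By Proposition 1(b), the numbers $Z_k$ and $w_{\mathsf t}$ then converge, and the PDFs $\mu(h_k,m_k)$ converge in $L^1$. Their logarithms are bounded in $H^r$, so they converge weakly.

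The map is therefore weakly continuous, and the Schauder-Tychonoff theorem gives $h\in\mathbb B_M$ with $\mathcal E^M(h)=0$. Set
$$\rho_0=\sum_{\mathsf t}w_{\mathsf t}(h)\rho^{\mathsf t},\qquad\rho_1=\widetilde\rho\Big/\!\int\widetilde\rho.$$
For these data, $\mu^{h_k}=\mu(h_k,m_k)$. The equation $\mathcal E^M(h)=0$ says that $\mathcal Th_k=h_{k+1}$ modulo constants. By Step 1, the $h_k$ are distinct modulo constants.

**Case 2: $b>2$.** Here period doubling suffices. Choose $\xi\neq0$ with $\gamma=\gamma(\xi)>2$, and take $f=0$ and $\rho_0=\rho_1=1$. Consider even regular functions of $\vartheta$, modulo constants. The scalar reduction gives
$$\mathcal Th=(1-\gamma)h-\log Q\big(1/Qe^{\gamma h}\big).$$
The heat operator $Q$ multiplies $\cos2\pi j\vartheta$ by $\varsigma^{j^2/2}$, where $\varsigma=e^{-4\pi^2T\langle\xi,\Sigma\xi\rangle}$.

Let $\mathcal Sh=h(\cdot+\frac12)$. The smooth map $(h,\varsigma)\mapsto\mathcal Th-\mathcal Sh$ vanishes at $h=0$. Its derivative in $h$ there is $(1-\gamma-\mathcal S)+\gamma Q^2$, an invertible operator plus a compact one. Its eigenvalues are
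$$1-\gamma-(-1)^j+\gamma\varsigma^{j^2},\qquad j\ge1.$$
At $\varsigma=1-2/\gamma$, only the eigenvalue with $j=1$ vanishes, and its derivative in $\varsigma$ is nonzero.

The Crandall-Rabinowitz theorem on bifurcation from a simple, transversally crossing eigenvalue [17] gives solutions $h=\epsilon\cos2\pi\vartheta+o(\epsilon)$ of $\mathcal Th=\mathcal Sh$ at nearby values of $\varsigma$. For small $\epsilon\ne0$, we have $\mathcal Sh\ne h$. Since $\mathcal T$ commutes with $\mathcal S$, the pair $(h,\mathcal Sh)$ is a cycle. ∎

**Corollary 3 (Admissible Hopf-Cole parameters).** Fix constant channels as in Theorem 2. Let $\Lambda_{\min},\Lambda_{\max}$ be the extreme eigenvalues of $\Sigma^{-1}gg^\top$. Call $\lambda$ *admissible* if the algorithm converges globally for every $T$ and all $f,q,\rho_0,\rho_1$ satisfying A1.

- If $\Lambda_{\max}>2\Lambda_{\min}$, then $\lambda$ is admissible if and only if $\lambda\le1/\Lambda_{\max}$.
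- If $\Lambda_{\max}\le2\Lambda_{\min}$, then every $\lambda<2/\Lambda_{\max}$ is admissible, and no $\lambda>2/\Lambda_{\max}$ is.

*Proof.* Apply Theorems 1 and 2 with $a=\lambda\Lambda_{\min}$ and $b=\lambda\Lambda_{\max}$. ∎

**Remark 1.** The problems in Theorem 2 are feasible by (5). By Theorem 1(ii), the algorithm converges on each of them once $\lambda$ is reduced to $1/\Lambda_{\max}$.

## VI. Conclusions

For smooth, nondegenerate, fully actuated problems on the torus, Sinkhorn with memory converges globally when the largest gain is at most one. Gains below two remain safe when the mismatch ratio is at most two. For every constant pair of channels with a larger ratio, any gain above one permits a cycle. The same ratio two makes the supermartingale in Proposition 3 available and, once exceeded, makes inequality (14) possible.

We have not decided the endpoint $b=2\le2a$. Rank-deficient inputs, as in the numerical example of [1], are outside our assumptions.
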